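# Sparse Tensor Product Approximation of Nondegenerate Nested Integrals with Rough Linking Functions in Almost Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment and likelihood estimators lead to nested integrals $\int F(\int\varphi(z,u)\,du)\,w(z)\,dz$. A kink, a jump or a logarithmic singularity of the linking function $F$ destroys the mixed smoothness on which sparse grids rely. We show that sparse grid rates can nevertheless be attained in running time.

Let $\varphi$ and $w$ be defined on unit cubes, with bounded mixed derivatives of order $r_1$ in the $d$ outer variables and of order $r_2$ in the inner variables. Let $F$ be a known function with Hölder–Zygmund exponent $\alpha\in[0,1]$. Suppose that $\alpha=1$ and $r_1\ge2$, or that $d,r_1\ge3$. If the inner integral is nondegenerate, then for every $\delta>0$ a deterministic algorithm attains the error $O(N^{-s+\delta})$ with $O(N)$ operations, where $s=\min\{r_1-(1-\alpha)/d,\,r_2\}$. No deterministic algorithm has a higher order on this class. Nondegeneracy is an integrability condition on the reciprocal partial derivatives of the inner integral. It holds if these derivatives do not vanish, and it holds for every integrand after adding almost any linear function of $z$.

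## 1. Introduction

Many econometric models define a choice probability or a conditional moment by integrating out an unobserved variable $u$. The population objective of an estimator then averages a nonlinear function of this quantity over the covariates $z$. For a fixed parameter, one has to compute

$$
\mathcal I=\int_{\Omega_1}F(g(z))\,w(z)\,dz,\qquad g(z)=\int_{\Omega_2}\varphi(z,u)\,du. \tag{1.1}
$$

The linking function $F$ is a logarithm for Maximum Likelihood, has a kink for least absolute deviations, and has a jump for quantile moments.

For a single integral, bounded mixed derivatives give sparse grids an order of convergence that does not depend on the dimension [6]. Gilch, Griebel and Oettershagen [12] asked whether this survives the nesting. They combined outer and inner rules of orders $r_1$ and $r_2$ in a sparse tensor product. For links that are $\alpha$-Hölder and have Sobolev smoothness $r_1$, they stated the order $\min\{r_1,\alpha r_2\}$.

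Their proof multiplies the norm of an outer difference rule on a mixed Sobolev space by the pointwise size of an inner difference, where its Sobolev norm is needed. This step cannot be repaired. For links with any fixed number of bounded derivatives, every fixed outer rule has worst-case order at most $1/2+O(1/d)$ in dimension $d$ (Proposition 4.2).

For Lipschitz $F$, one can instead interpolate $g$ on a sparse grid and substitute the interpolant into (1.1). This needs few values of $\varphi$, but it leaves a $d$-dimensional integral that is as rough as the original one. The real question is therefore whether the sparse grid rate can be attained when all operations are counted.

The closest earlier method is preintegration [15, 16, 10]; see also [4]. It removes a kink or jump by first integrating over a variable in which $g$ is monotone. The resulting function has mixed smoothness provided that $g$ has a number of derivatives in this variable that grows with $d$. Without monotonicity, singularities generally remain [11]. For nested integrals, multilevel Monte Carlo methods [13] reach at most the order $1/2$. The quasi-Monte Carlo and kernel methods of [2, 3, 7] do better by using smoothness of the composed integrand.

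In this paper we assume bounded mixed derivatives of fixed orders $r_1,r_2$ and a nondegeneracy condition on $g$. The condition allows critical points and holds generically. The link is known through its moments on intervals and has Hölder–Zygmund exponent $\alpha\in[0,1]$. The case $\alpha=0$ includes all bounded measurable functions and $\log|t|$. If $\alpha=1$ and $r_1\ge2$, or if $d,r_1\ge3$, we prove that the optimal order of deterministic algorithms with respect to running time is

$$
s=\min\Big\{r_1-\frac{1-\alpha}{d},\ r_2\Big\},
$$

up to an arbitrarily small loss. Thus a kink costs nothing in the order, a jump or a logarithm costs at most $1/d$, and the inner order is not multiplied by $\alpha$.

The method adds the frequency of the link as a further direction of the sparse tensor product. An oscillating part of the link contributes only where, in each coordinate, its oscillation is slow or is matched by a fine component of the data. Nondegeneracy makes the first case rare, and mixed smoothness makes the second case small.

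Several ingredients are classical. Links are mollified in [14]. The splitting into coarse and fine parts follows paradifferential calculus [5], and the cell size is that of wave packets [8]. Localization at stationary and boundary points is standard for oscillatory integrals [17]. The new step is to select and evaluate the interactions so that their cost matches the size of the sparse grid in every dimension.

Section 2 fixes the assumptions. Section 3 constructs the algorithm and bounds its size and error. Section 4 proves optimality and explains why neither a fixed rule nor an unrestricted class of integrands can be expected to work. Section 5 verifies nondegeneracy in econometric settings, and Section 6 concludes.

## 2. Setup

Let $\Omega_1=[0,1]^d$ and $\Omega_2=[0,1]^{d_2}$, put $D=d+d_2$, and let $r_1,r_2$ be positive integers. We write $\|\varphi\|=\max_\nu\|\partial^\nu\varphi\|_\infty$, where $\nu_i\le r_1$ in the outer and $\nu_i\le r_2$ in the inner variables. These derivatives are assumed to be continuous. The weight $w$ is regarded as a function that is constant in $u$.

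Fix an even function $\chi\in C^\infty(\mathbb R)$, built from $e^{-1/x}$ in the usual way. It is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\sum_{k\in\mathbb Z}\chi(x-k)=1$. Define the levels of a link by

$$
\widehat F_0=\chi\widehat F,\qquad
\widehat F_\mu(\kappa)=\big(\chi(\kappa/\lambda)-\chi(4\kappa/\lambda)\big)\widehat F(\kappa)\quad(\mu\ge1),
$$

where always $\lambda=4^\mu$. The spectrum of $F_\mu$ lies in $|\kappa|\le\lambda$, and for $\mu\ge1$ also in $|\kappa|\ge\lambda/16$.

For $0\le\alpha\le1$, let $\mathcal F^\alpha$ consist of the functions that are supported in $[-2,2]$, belong to every $L^p$ with $p<\infty$, and satisfy

$$
\|F\|_{L^1}\le1,\qquad\|F_\mu\|_\infty\le\lambda^{-\alpha}\quad(\mu\ge0).
$$

Bernstein's inequality gives $\|F_\mu^{(j)}\|_\infty\le\lambda^{j-\alpha}$.

Only the values of $F$ on $[-1,1]$ will enter (1.1). Up to a constant factor, $\mathcal F^\alpha$ contains every $\alpha$-Hölder function on this interval, continued linearly to zero at $\pm2$. Likewise, $\mathcal F^0$ contains every bounded measurable function on it and $\log|t|$, continued by zero, since these have bounded mean oscillation.

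Set

$$
\beta=\frac{1-\alpha}{d},\qquad s_1=r_1-\beta,\qquad s=\min\{s_1,r_2\},\qquad\gamma=\frac{s_1+2\beta}{s_1+1}.
$$

For a face $\Gamma$ of $\Omega_1$, let $S(\Gamma)$ be its set of free coordinates. We measure degeneracy by

$$
K=K(g)=\sum_\Gamma\int_\Gamma\ \prod_{i\in S(\Gamma)}|\partial_ig|^{-\gamma}.
$$

The sum includes $\Omega_1$ itself, and each vertex contributes $1$. Our assumptions are:

- **(I)** $\|\varphi\|\le1$ and $\|w\|\le1$.
- **(II)** $F\in\mathcal F^\alpha$.
- **(III)** $\beta<1/2$ and $s_1\ge2$.
- **(IV)** $g$ is *nondegenerate*, that is, $K(g)<\infty$.

Condition (III) holds if $\alpha=1$ and $r_1\ge2$, and for every $\alpha$ if $d,r_1\ge3$. It implies $\max\{2/3,2\beta\}\le\gamma<1$. Condition (IV) is used only through Markov's inequality,

$$
\operatorname{vol}_\Gamma\{z\in\Gamma:\ |\partial_ig(z)|\le y_i\text{ for all }i\in S(\Gamma)\}\le K\prod_{i\in S(\Gamma)}y_i^\gamma. \tag{2.1}
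$$

Cost is counted on a random access machine whose word length is logarithmic in the reciprocal target accuracy. Values of $\varphi$, of $w$, and of the moments $\int_a^bF(t)t^k\,dt$ with bounded $k$ are supplied to this precision at unit cost. For kinks, powers, jumps and logarithms, these moments are elementary functions.

## 3. Sparse Tensor Product Quadrature

We assume (I)–(IV) throughout this section. Constants never depend on $F$, $\varphi$, $w$ or the target accuracy. For $l\in\mathbb N_0^D$, put $|l|=\sum_il_i$ and

$$
a_l=2^{-r_1(l_1+\dots+l_d)-r_2(l_{d+1}+\dots+l_D)}.
$$

We begin with a smooth version of the usual sparse grid expansion.

**Lemma 3.1 (Hierarchical decomposition).** *There are functions $g_l\in C^\infty(\mathbb R^d)$ such that $g=\sum_lg_l$ in $C^1(\Omega_1)$ and*

$$
\|\partial^\nu g_l\|_\infty\le C_\nu\,a_l\prod_{i\le d}2^{l_i\nu_i}\qquad(\nu\in\mathbb N_0^d). \tag{3.1}
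$$

*After $O(2^{|l|})$ operations and evaluations of $\varphi$ at fixed nodes, a value or gradient of $g_l$ takes boundedly many elementary function evaluations. The same holds for $w=\sum_lw_l$.*

*Proof.* For $f\in C^{r_1}[0,1]$, let $p_{j,k}$ interpolate $f$ at $r_1$ equidistant points of a dyadic subinterval of $[0,1]$ of length $2^{-j}$ closest to $k2^{-j}$. Put

$$
U_jf(x)=\sum_{k\in\mathbb Z}\chi(2^jx-k)\,p_{j,k}(x),\qquad U_{-1}=0.
$$

Let $\Delta_jf$ be $U_jf-U_{j-1}f$ multiplied by a smooth cutoff at scale $2^{-j}$, equal to $1$ on $[0,1]$ and supported within distance $2^{-j}$ of it. The $U_j$ are local and reproduce polynomials of degree less than $r_1$. Taylor's theorem therefore gives

$$
\|(\Delta_jf)^{(m)}\|_\infty\le C_m2^{j(m-r_1)}\|f\|_{C^{r_1}}.
$$

In each inner variable, use the differences of composite quadrature rules of order $r_2$ on $2^j$ intervals. These have norm $O(2^{-jr_2})$ on $C^{r_2}$.

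Define $g_l$ by applying the tensor product of these differences to $\varphi$. Using the univariate bounds one coordinate at a time gives (3.1). Since $r_1\ge2$, the series converges absolutely in $C^1$. Its partial sums over cubes of indices telescope and tend to $g$. The cost follows from locality. ∎

**Lemma 3.2 (High levels of the link).** *The function $F(g)$ is integrable, $\mathcal I=\sum_\mu\int F_\mu(g)w$, and*

$$
\Big|\int_{\Omega_1}F_\mu(g)\,w\Big|\le CK\lambda^{-2/9}\|F_\mu\|_\infty. \tag{3.2}
$$

*Proof.* The bound is trivial for $\mu=0$. For $\mu\ge1$, the spectral gap gives an antiderivative $\Phi$ of $F_\mu$ with $\|\Phi\|_\infty\le C\lambda^{-1}\|F_\mu\|_\infty$. Put $y=\lambda^{-1/3}$ and split the integral with $\chi(\partial_1g/y)$. By (2.1), the part containing this factor is at most $Ky^\gamma\|F_\mu\|_\infty$. The other part equals

$$
\int\partial_1\big(\Phi(g)\big)\,\frac{(1-\chi(\partial_1g/y))\,w}{\partial_1g}.
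$$

Integration by parts bounds it by $C\lambda^{-1}y^{-2}\|F_\mu\|_\infty$. This proves (3.2).

The same argument applies to the levels of any bounded function. Let $\rho$ be the image of Lebesgue measure under $g$. By duality, its levels satisfy $\|\rho_\mu\|_{L^1}\le CK\lambda^{-2/9}$, and clearly $\|\rho_\mu\|_\infty\le C\lambda$. Since $1/8<2/9$, the series $\sum_\mu\rho_\mu$ converges in $L^{9/8}$. Thus $\rho\in L^{9/8}$. The remaining assertions follow because $\sum_\mu F_\mu$ converges to $F$ in $L^9$. ∎

### The expansion

Fix $0<\tau\le1/2$ and let $\varepsilon$ be sufficiently small in terms of $\tau$. Let $T$ be the power of two in $[\varepsilon^{-\tau},2\varepsilon^{-\tau})$, and put

$$
\Theta=\varepsilon^{-\tau^2},\qquad J=\lceil1/\tau\rceil,\qquad L=\log(1/\varepsilon).
$$

We write $X\lessapprox Y$ if $X\le C_\tau T^cY$, where **$c$ does not depend on $\tau$**. In particular, $\Theta^J\lessapprox1$, and every fixed power of $L$ is $\lessapprox1$.

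An error is *negligible* if it can be made $O(\varepsilon^A)$ for any prescribed $A$ by changing only constants in the algorithm. Multiplication by fixed powers of $1/\varepsilon$ preserves this property.

We describe the algorithm in exact arithmetic. It consists of elementary function evaluations, fast Fourier transforms, sums of products of boundedly many numbers of size $\varepsilon^{-O(1)}$, and comparisons whose thresholds may be relaxed by a constant factor. Words of $O(L)$ bits therefore make all rounding errors negligible, at a cost polylogarithmic in $1/\varepsilon$ per operation.

Consider a level $\mu$ with $\lambda\le\varepsilon^{-5}$, and set

$$
h=\frac{1}{T\sqrt\lambda}.
$$

Call $l$ *coarse* if $a_l>h^2$, and *fine* if $\varepsilon^7\le a_l\le h^2$. Let $\bar g$ and $v$ be the sums of the coarse and of the fine components $g_l$. Since $2^{l_i}\le a_l^{-1/2}$ for $i\le d$, summing (3.1) gives on $\Omega_1$

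$$
\begin{gathered}
|g-\bar g-v|\le C\varepsilon^7L^D,\qquad|v|\le Ch^2L^D,\qquad|\nabla g-\nabla\bar g|\le ChL^D,\\
|\nabla\bar g|\le C,\qquad|\partial^\nu\bar g|\le C_\nu h^{2-|\nu|}L^D\quad(|\nu|\ge2).
\end{gathered} \tag{3.3}
$$

Next we localize. On $[0,1]$, use the following windows:

- $\chi(x/h-k)$ for $0<k<1/h$, with centre $kh$ and width $h$;
- $\big(\chi(x/h')-\chi(2x/h')\big)\mathbf 1_{x>0}$, with centre $0$ and width $h'$, for the powers of two $h'\in[\varepsilon h,h]$;
- the mirror images of the latter, with centre $1$.

These windows are smooth and nonnegative. Their sum is at most $1$, and equals $1$ on $[\varepsilon,1-\varepsilon]$. A *cell* $Q$ is a product $\omega_Q$ of $d$ windows, with centre $c$ and widths $h_i\le h$. At most $CL^d$ cells share a centre.

An *index* is a tuple $\iota=(\mu;l^0,\dots,l^j)$ such that $0\le j<J$, $a_{l^0}\ge\varepsilon^7$, and $l^1,\dots,l^j$ are fine. The number of indices is bounded by a power of $L$. Taylor expansion of $F_\mu(\bar g+v)$ around $\bar g$ produces the terms

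$$
I(\iota,Q)=\frac1{j!}\int\omega_Q\,F_\mu^{(j)}(\bar g)\,w_{l^0}\,g_{l^1}\cdots g_{l^j}\,dz. \tag{3.4}
$$

For $0\le p\le j$ and $i\le d$, put

$$
b_{p,i}=\max\{1,h2^{l^p_i}\},\qquad B_i=\max_pb_{p,i},\qquad P_i=\prod_pb_{p,i},\qquad m_i=\min\{B_i,1/h\},
$$

and let $m_*=\max_im_i$. The number $b_{p,i}$ measures how often the $p$-th factor oscillates in direction $i$ over a distance $h$. We call $Q$ *active* for $\iota$ if

$$
\lambda h_i\,|\partial_i\bar g(c)|\le TB_i\qquad\text{for all }i\le d. \tag{3.5}
$$

Finally, let $A_0=a_{l^0}$ and $A_p=a_{l^p}/h^2$ for $p\ge1$, so that every $A_p\le1$. The *weight* of the index is

$$
W(\iota)=h^{2\alpha}\prod_{i\le d}(hm_i)^\gamma\prod_{p=0}^jA_p.
$$

Our approximation is

$$
\mathcal Q_\varepsilon=\sum_{\iota:\ W(\iota)\ge\varepsilon}\ \ \sum_{Q\text{ active for }\iota}I(\iota,Q). \tag{3.6}
$$

The next three lemmas show how to find the active cells and evaluate their terms.

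**Lemma 3.3 (Number of active cells).** *An index has $\lessapprox K\prod_{i\le d}(hm_i)^\gamma/h$ active cells. Given the coarse components, they can be listed within the same bound.*

*Proof.* The centre of a cell lies in the relative interior of exactly one face $\Gamma$. If the cell is active, then (3.5) gives $|\partial_i\bar g(c)|\le T^3hB_i$ for $i\in S(\Gamma)$.

Subdivide each face dyadically down to side length $h$. Retain a cube of side $h'$, and subdivide it further, only if at its midpoint

$$
|\partial_i\bar g|\le T^3hB_i+Th'\qquad(i\in S(\Gamma)).
$$

By (3.3), the second derivatives of $\bar g$ are $O(L^D)$. Hence every cube containing one of the above centres is retained.

On a retained cube, (3.3) and $|\partial_ig|\le1$ give $|\partial_ig|\le3T^3(hm_i+h')$ for $i\in S(\Gamma)$. By (2.1), the number of retained cubes of side $h'$ is

$$
\lessapprox K\prod_{i\in S(\Gamma)}\frac{(hm_i+h')^\gamma}{h'}\le2^dK\prod_{i\le d}\frac{(hm_i)^\gamma}{h}.
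$$

Here we used that each factor on the left decreases in $h'$, and that $(hm_i)^\gamma\ge h$. It remains to test (3.5) for the cells centred at vertices of the retained cubes of side $h$. ∎

**Lemma 3.4 (Local trigonometric approximation).** *Let $f\in C^\infty(\mathbb R^n)$ satisfy $|\partial^\nu f|\le C_\nu\prod_i\Lambda_i^{\nu_i}$ for all $\nu$. Consider a box with sides $H_i\ge1/\Lambda_i$, where all $H_i$ and $\Lambda_i$ lie between fixed powers of $\varepsilon$. On this box, $f$ differs negligibly from a trigonometric polynomial with bounded coefficients and frequencies*

$$
k_i\in\frac{\pi}{2H_i}\mathbb Z,\qquad|k_i|\le C\Theta\Lambda_i.
$$

*The coefficients are obtained by one fast Fourier transform of $O(\prod_i\Theta\Lambda_iH_i)$ values.*

*Proof.* Let $x^0$ be the midpoint of the box. Multiply $f$ by $\prod_i\chi((x_i-x_i^0)/(2H_i))$ and periodize with periods $4H_i$. The result equals $f$ on the box and satisfies derivative bounds of the same form. Interpolate it on an equidistant grid with about $\Theta\Lambda_iH_i$ points in direction $i$. By Jackson's inequality and the logarithmic bound on the Lebesgue constants, the error is $O(L^n\Theta^{-A})$ for every $A$. ∎

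We apply this lemma in two ways.

First, for a component $g_l$ or $w_l$ and a vector of cell widths, tile $\Omega_1$ by boxes with sides $\max\{h_i,2^{-l_i}\}$. Apply the lemma with $\Lambda_i=2^{l_i}$ on the concentric tripled boxes. Every cell with these widths is supported in one of them. There are only $O(L^d)$ vectors of widths, so all these *tables* for one component cost $\lessapprox2^{|l|}$ operations.

Second, apply the lemma to $\lambda^{-j}F_\mu^{(j)}$, with $\Lambda=\lambda$, on an interval that contains the values of $\bar g$ on a given cell. By (3.3), we can take its length to be

$$
H=\frac C\lambda\Big(T+\max_i\lambda h_i|\partial_i\bar g(c)|\Big). \tag{3.7}
$$

The cutoff in the lemma has a rapidly decreasing Fourier transform at scale $1/H\le\lambda/T$. Coefficients at distance at least $\lambda/32$ from the spectrum of $F_\mu$ are therefore negligible, and we discard them. The remaining frequencies satisfy $|\kappa|\le2\lambda$, and $|\kappa|\ge\lambda/32$ if $\mu\ge1$.

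Each required value of $F_\mu^{(j)}$ costs $\lessapprox1$ operations. Indeed, it is the convolution of $F$ with a rescaled Schwartz function. Approximate this Schwartz function on $[-\Theta,\Theta]$ by polynomials of large fixed degree on intervals of length $1/\Theta$, and by zero elsewhere. Its values come from the trapezoidal rule for its Fourier integral. The convolution then reduces to $O(\Theta^2)$ moments of $F$, with negligible error because $\|F\|_{L^1}\le1$.

**Lemma 3.5 (Evaluation on one cell).** *If $Q$ is not active, then $I(\iota,Q)$ is negligible. If $Q$ is active and the coarse components and tables are available, then $I(\iota,Q)$ can be computed with negligible error in*

$$
\lessapprox m_*\prod_{i\le d}\frac{P_i}{B_i}
$$

*operations.*

*Proof.* Insert the trigonometric polynomials into (3.4). Up to a negligible error, we obtain a linear combination of the integrals

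$$
E=\int\omega_Q(z)\exp\Big(\mathrm i\kappa\bar g(z)+\mathrm i\sum_{p=0}^jk^p\cdot z\Big)\,dz.
$$

The number of terms and their coefficients are $\varepsilon^{-O(1)}$. Substitute $z_i=c_i+h_ix_i$ and separate the affine part of $\bar g$ at $c$. Then $E$ is a bounded multiple of a Fourier integral at the frequency

$$
y_i=h_i\Big(\kappa\,\partial_i\bar g(c)+\sum_pk_i^p\Big).
$$

The amplitude is supported in $[-1,1]^d$. Its derivatives of each order are uniformly bounded, by (3.3) and $\lambda h^2=T^{-2}$. Hence $E$ is negligible unless

$$
|y_i|\le\Theta\qquad\text{for all }i. \tag{3.8}
$$

If (3.8) holds, the trapezoidal rule with about $\Theta^2$ points per direction computes $E$ with negligible error.

For $\mu=0$, every cell is active. Let $\mu\ge1$, and suppose that (3.5) fails in direction $i$. Since $|\kappa|\ge\lambda/32$ and $h_i|k_i^p|\le C\Theta B_i$, every term has

$$
|y_i|\ge(T/32-CJ\Theta)B_i>\Theta.
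$$

This proves the first assertion.

On an active cell, $\lambda h_i|\partial_i\bar g(c)|\le\min\{TB_i,C/h\}$. By (3.7), there are $\lessapprox m_*$ frequencies $\kappa$, and their coefficients cost $\lessapprox m_*$ operations.

Fix $\kappa$ and a direction $i$. The $p$-th factor has at most $C\Theta b_{p,i}$ possible values of $k_i^p$. Choose a factor with the largest level in this direction, and enumerate $k_i^p$ for all other factors. Condition (3.8) then leaves $O(\Theta)$ values for the chosen factor: either its frequency spacing is comparable to $1/h_i$, or it has only $O(\Theta)$ frequencies in this direction.

Thus at most $(C\Theta)^{j+1}P_i/B_i$ choices remain in direction $i$, and they can be listed at this cost. We sum over the Cartesian product of these lists, reading the coefficients from the tables. Since $\Theta^{dJ}\lessapprox1$, the bound follows. ∎

We can now count the total work.

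**Theorem 3.6 (Size of the sparse tensor product quadrature).** *The approximation (3.6) uses only components with $2^{|l|}\le\varepsilon^{-1/s}$. It can be computed with negligible error in $\lessapprox K\varepsilon^{-1/s}$ operations.*

*Proof.* Write $r=r_1$. For every $p$,

$$
A_p\le\prod_{i:\ b_{p,i}>1}h^{r-2}b_{p,i}^{-r}. \tag{3.9}
$$

If the product is empty, this says $A_p\le1$. Otherwise it follows from $A_p\le h^{-2}\prod_{i\le d}2^{-rl_i^p}$. We have $h^{r-2}\le m_i^{2-r}$, and $m_i=1$ whenever $B_i=1$. Consequently,

$$
\prod_pA_p\le\prod_im_i^{2-r}P_i^{-r}. \tag{3.10}
$$

*Components.* Let $W=W(\iota)\ge\varepsilon$. Recall that $hm_i\le1$, $m_i\le P_i$, $\gamma\ge2\beta$ and $2\alpha+2\beta d=2$. Hence

$$
\varepsilon\le W\le h^{2\alpha}\prod_i(hP_i)^{2\beta}P_i^{-r}\le h^2.
$$

Every coarse component thus has $2^{-s|l|}\ge a_l>\varepsilon$. Also $2^{-s|l^0|}\ge A_0\ge W\ge\varepsilon$.

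For $p\ge1$, we have $2^{s|l^p|}A_p\le h^{-2}\prod_{i\le d}2^{-\beta l_i^p}$. Applying (3.9) to the other factors gives

$$
2^{s|l^p|}W\le\prod_{i\le d}\Big[h^{-2\beta}\,2^{-\beta l_i^p}\,(hm_i)^\gamma\,(P_i/b_{p,i})^{-r}\Big].
$$

If $b_{p,i}=1$, use $(hm_i)^\gamma\le(hP_i)^{2\beta}$ to bound the bracket by $P_i^{2\beta-r}\le1$. Otherwise $2^{-l_i^p}=h/b_{p,i}$, and $(hm_i)^\gamma\le(hP_i)^\beta$ bounds it by $(P_i/b_{p,i})^{\beta-r}\le1$. Therefore $2^{s|l^p|}\le1/\varepsilon$. All components and their tables together cost $\lessapprox\varepsilon^{-1/s}$ operations.

*Summation.* By Lemmas 3.3 and 3.5, one index costs $\lessapprox KM$, where

$$
M=m_*\prod_i\frac{(hm_i)^\gamma}{h}\,\frac{P_i}{B_i}.
$$

Since $s_1\le r$, we have $(P_i/B_i)^{s_1}P_i^{-r}\le B_i^{-r}\le m_i^{-r}$. Combine this with (3.10) and $\gamma(s_1+1)=s_1+2\beta=r+\beta$. We obtain

$$
\begin{aligned}
M^{s_1}W&\le h^{2\alpha}m_*^{s_1}\prod_ih^{-s_1}(hm_i)^{r+\beta}m_i^{2-2r}\\
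&=h^2m_*^{s_1}\prod_im_i^{2-s_1}\ \le\ (hm_*)^2\ \le\ 1.
\end{aligned}
$$

The second inequality uses $s_1\ge2$. Thus every selected index has $M\le\varepsilon^{-1/s_1}\le\varepsilon^{-1/s}$. The number of indices is $\lessapprox1$, which completes the proof. ∎

**Theorem 3.7 (Error bound).** *We have $|\mathcal I-\mathcal Q_\varepsilon|\lessapprox K\varepsilon$.*

*Proof.* By Lemma 3.2, the levels with $\lambda>\varepsilon^{-5}$ contribute $O(K\varepsilon)$. On each of the $O(L)$ other levels, we make three replacements.

1. Replace $g$ by $\bar g+v$, and $w$ by the sum of its components with $a_l\ge\varepsilon^7$. The error is $O(\lambda\varepsilon^7L^D)=O(\varepsilon)$.
2. Insert $\sum_Q\omega_Q$. The error is $O(\varepsilon)$.
3. Replace $F_\mu(\bar g+v)$ by its Taylor polynomial of degree $J-1$ at $\bar g$. By (3.3), the error is $O((T^{-2}L^D)^J)=O(\varepsilon)$.

Hence $\mathcal I=\sum_\iota\sum_QI(\iota,Q)+O(KL\varepsilon)$. There are $\varepsilon^{-O(1)}$ cells, so the inactive ones contribute negligibly by Lemma 3.5. For any cell,

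$$
|I(\iota,Q)|\le Ch^d\lambda^{j-\alpha}\prod_pa_{l^p}\lessapprox h^{d+2\alpha}\prod_pA_p.
$$

By Lemma 3.3, the active cells of an index therefore contribute $\lessapprox KW(\iota)$ in total. Every omitted index has $W(\iota)<\varepsilon$, and there are $\lessapprox1$ of them. ∎

Together, the two theorems give the main result.

**Theorem 3.8 (Order of convergence in running time).** *Assume (III) and let $\delta>0$. There is a deterministic algorithm with the following property. For every $N\ge2$ and all data satisfying (I), (II) and (IV), it uses at most $CN$ values of $\varphi$ and $w$ at fixed nodes, performs at most $CK(g)N$ operations, and has error at most*

$$
CK(g)\,N^{-s+\delta},\qquad s=\min\Big\{r_1-\frac{1-\alpha}{d},\ r_2\Big\}.
$$

*The constant $C$ depends only on $d,d_2,r_1,r_2,\alpha,\delta$. The algorithm does not need to know $K(g)$.*

*Proof.* We may assume that $\delta<1$ and that $N$ is large. Take $\varepsilon=N^{-s+\delta/2}$. The factors hidden in $\lessapprox$ are $O(\varepsilon^{-c\tau})$ with $c$ independent of $\tau$. For sufficiently small $\tau$, Theorems 3.6 and 3.7 give the stated bounds. ∎

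## 4. Lower Bounds

We first show that the order in Theorem 3.8 cannot be improved, even with unlimited computation. The proof uses Bakhvalov's method of fooling functions [1].

**Theorem 4.1 (Optimal order).** *Consider a deterministic algorithm that knows $F$ completely and uses at most $N$ adaptively chosen values of $\varphi$. Its error is at least $cN^{-s}$ for $w=1$, some $F\in\mathcal F^\alpha$, and some $\varphi$ with $\|\varphi\|\le1$ and $\partial_ig\ge1/(4d)$ for all $i$. In particular, $K(g)$ is bounded independently of $N$. For $\alpha=1$, the link can be taken to be a fixed multiple of $\max\{t,0\}$ on $[-1,1]$.*

*Proof.* For each link specified below, run the algorithm on $\varphi_0=\frac14+\frac1{2d}\sum_iz_i$. If $\xi$ vanishes at the nodes used, the algorithm returns the same value for $\varphi_0+\xi$ and $\varphi_0-\xi$. Both integrands are admissible when $\|\xi\|\le1/(4d)$.

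Let $n=\lceil(2N)^{1/d}\rceil$ and divide $\Omega_1$ into $n^d$ equal cubes. At least half of them contain no $z$-coordinate of a node in their interior. Fix a smooth function $b\ge0$, $b\neq0$, supported in $(0,1/(6d))^d$. With a small constant $c_1$, put

$$
\xi(z)=c_1n^{-r_1d}\sum_kb(nz-k),
$$

where the sum runs over the empty cubes.

Take $F(t)=c_2n^{-\alpha}\sin(4\pi dn(t-\frac14))$ on $[-1,1]$. On the support of $\xi$, we have $\cos(2\pi n\sum_iz_i)\ge1/2$. The two nested integrals therefore differ by

$$
2c_2n^{-\alpha}\int\cos\Big(2\pi n\sum_iz_i\Big)\sin(4\pi dn\xi)\,dz\ \ge\ c_3n^{1-\alpha-r_1d}\ \ge\ c_4N^{-s_1}.
$$

For the link $\max\{t,0\}$, the same construction gives the difference $2\int\xi\ge c_5N^{-r_1}$, because $\varphi_0\pm\xi\ge0$.

Finally, keep the latter link and let $\xi$ depend only on $u_1$. Place bumps of height $c_6N^{-r_2}$ in the empty intervals of length $1/(2N)$. The difference is then at least $c_7N^{-r_2}$. ∎

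The integration in Section 3 is adapted to $g$. A standard rank argument shows that a fixed outer rule cannot replace it.

**Proposition 4.2 (Fixed outer rules).** *Let $m\ge1$, and let $Q_N$ be any quadrature rule on $\Omega_1$ with $N$ nodes. There are an affine function $g$ with $\|g\|\le1$ and $K(g)\le CN$, and a link with $\|F\|_{C^m[-1,1]}\le1$, such that*

$$
\Big|\int F(g)-Q_N(F(g))\Big|\ge cN^{-1/2-m/d}.
$$

*Proof.* Put $n=\lceil(2N)^{1/d}\rceil$ and $\sigma=(4\pi d)^{-1}(1,\dots,1)$. For $k,k'\in\{0,\dots,n-1\}^d$, let $X_{k,k'}$ be the integral of $e^{2\pi\mathrm i(k-k'+\sigma)\cdot z}$, and let $Y_{k,k'}$ be its approximation by $Q_N$.

Since $|e^{2\pi\mathrm i\sigma\cdot z}-1|\le1/2$, the matrix $X$ is within $1/2$ of the identity in operator norm. Its singular values are therefore at least $1/2$. The rank of $Y$ is at most $N\le n^d/2$. Thus the squared Frobenius norm of $X-Y$ is at least $n^d/8$, and some entry has modulus at least $(8n^d)^{-1/2}$.

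For this entry, set $g(z)=(k-k'+\sigma)\cdot z/(dn)$. Each $|\partial_ig|$ is at least $c/n$, so $K(g)\le CN$. One of the links $(2\pi dn)^{-m}\cos(2\pi dnt)$ and $(2\pi dn)^{-m}\sin(2\pi dnt)$ has the required error. ∎

If $\varphi$ does not depend on $u$ and the inner rules integrate constants exactly, both tensor product rules of [12] reduce to one outer rule. Taking $m=r_1=r_2$ shows that their stated order does not hold uniformly on the unit balls when $d\ge3$. Taking $m=1$ shows that, for Lipschitz links, no fixed rule satisfies an error bound $CK(g)N^{-q}$ with $q>3/2+1/d$.

The last result of this section indicates that some restriction such as (IV) is needed for any fast algorithm.

**Proposition 4.3 (Degenerate integrands).** *Let $F(t)=\max\{t,0\}$ and $w=1$. Suppose there is $c>0$ such that, for all $d$ and $r_1=r_2=r\ge2$, some algorithm attains the error $O(N^{-cr})$ with $N$ operations for all $\|\varphi\|\le1$. Then there is an exponent $C$ such that, for every fixed $k$, the existence of a $k$-clique in a graph with $n$ vertices can be decided in time $O(n^C)$.*

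*Proof.* Let $b$ be smooth and supported in $(0,1)$, with $0\le b\le1$ and $b=1$ on $[\frac14,\frac34]$. Number the vertices from $0$ to $n-1$, and put

$$
A(x,y)=\sum_{p,q\text{ adjacent}}b(nx-p)\,b(ny-q).
$$

Take $d=r=k$ and

$$
\varphi=g=c_kn^{-2k}\Big(1-\sum_{i<j}\big(1-A(z_i,z_j)\big)\Big).
$$

For small $c_k$ we have $\|\varphi\|\le1$, and a value of $\varphi$ costs polylogarithmic time given the adjacency matrix. Without a $k$-clique, $g\le0$ everywhere. With a $k$-clique, $g=c_kn^{-2k}$ on a set of volume $(2n)^{-k}$. An error below a small multiple of $n^{-3k}$ distinguishes the two cases, and $N=O(n^{3/c})$ achieves it. ∎

The conclusion would be a collapse of W[1] to FPT in the sense that allows a different algorithm for each $k$; see [9].

## 5. Discrete Choice Models and Estimation

We give two ways to verify (IV). In the first, the argument of the link contains a linear index $\theta\cdot z$, as it does in quantile and censored regression. The statement is a smoothed analysis in the sense of Spielman and Teng [19].

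**Corollary 5.1 (Almost every parameter).** *Assume (II) and (III), and let $\|\varphi\|\le1/2$ and $\|w\|\le1$. No condition is imposed on $\nabla g$. Let $\theta$ be uniformly distributed on $[-\rho,\rho]^d$, where $0<\rho\le1/(2d)$. Then*

$$
\mathcal I(\theta)=\int_{\Omega_1}F\Big(\theta\cdot z+\int_{\Omega_2}\varphi(z,u)\,du\Big)w(z)\,dz
$$

*is computed by the algorithm of Theorem 3.8 with mean cost at most $C\rho^{-\gamma d}N$ and mean absolute error at most $C\rho^{-\gamma d}N^{-s+\delta}$. For almost every fixed $\theta$, the cost is $O(N)$ and the error is $O(N^{-s+\delta})$.*

*Proof.* The integrand $\varphi+\theta\cdot z$ satisfies (I). Since $\gamma<1$, we have $\mathbb E|x+\theta_i|^{-\gamma}\le\rho^{-\gamma}/(1-\gamma)$ for every real $x$. Independence and Fubini's theorem on each face give

$$
\mathbb E\,K(g+\theta\cdot z)\le3^d(1-\gamma)^{-d}\rho^{-\gamma d}.
$$

Both bounds in Theorem 3.8 are linear in $K$. ∎

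The second way is monotonicity. Consider a Mixed Logit model with $d\ge2$ alternatives, prices $z_j$, a taste variable $u\in\Omega_2$, and

$$
\varphi(z,u)=\frac{e^{V_1(z_1,u)}}{\sum_{j=1}^de^{V_j(z_j,u)}}.
$$

Suppose that $\|V_j\|<\infty$ and $\partial V_j/\partial z_j<0$ everywhere. The utilities may, for example, be splines in the price. The chain rule gives $\|\varphi\|<\infty$. Moreover, $\partial_1\varphi<0$ and $\partial_j\varphi>0$ for $j>1$. By compactness, all partial derivatives of the choice probability $g$ are bounded away from zero, so (IV) holds.

After rescaling, Theorem 3.8 applies under (III). For $d,r_1\ge3$, it covers the distribution function of $g$ and population objectives of maximum score type [18], such as $\int\mathbf 1_{g>1/2}\,w$. These are computed with every order below $\min\{r_1-1/d,r_2\}$, although the utilities have only $r_1$ derivatives in the price. By linearity, the theorem also covers finite sums $F(z,t)=\sum_kw_k(z)F^{[k]}(t)$ of admissible weights and links.

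## 6. Concluding remarks

Under (I)–(IV), the order $\min\{r_1-(1-\alpha)/d,r_2\}$ is optimal for deterministic algorithms, and it is attained in running time up to an arbitrarily small loss. For Lipschitz links, a nondegenerate nested integral therefore has the same order as an ordinary integral. This is the conclusion sought in [12]. It needs only the usual sparse grid values, but they must be combined in a way that depends on the integrand.

The results are asymptotic. The constants grow rapidly with the dimension and with $1/\delta$, and we make no claim about performance at moderate accuracy. We use bounded mixed derivatives rather than the square-integrable ones of [12], and an outer weight that can be evaluated rather than a sample of observations. The parameter ranges excluded by (III), in particular $r_1=1$, remain open here. So do the optimal order of randomized algorithms and the question whether a particular link with $\alpha<1$, such as the logarithm, admits a higher order than its class.
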